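# Slow persuasion without the Markov restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which predictions of slow persuasion survive when the players can react to each other's past conduct? Escudé and Sinander (2023) study the Markov equilibria of a binary-state game in which a sender produces public information at a bounded speed. They find that the bound suppresses information. I consider all subgame-perfect equilibria, with expected-utility players, public randomisation, and vanishingly short periods in which the sender either runs her experiment or pauses it. Suppose that the decision-maker values information, and that never pausing, met by myopic replies, pays the sender more than her minmax at every interior belief. Then at every speed some equilibrium is almost fully informative, and the sender can approach her full-commitment payoff. I find that payoff in closed form when there is a safe and a risky action, the sender is keener on the risky one, and discount rates are equal. Measured from the safe payoff, it is less than $e/2$ times the Markov value, and no smaller constant works. With three actions, no constant works.

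## 1 Introduction

Evidence that does not exist yet can still be withheld. An expert who produces information slowly therefore has something to bargain with.

Take a firm that tests a project while an investor decides, day by day, whether to finance it. If the investor responds only to the evidence, the firm tests until he is just convinced and then stops. Both would prefer a deal under which the investor starts financing a little early and the firm keeps testing after he is convinced. But neither can commit. Once the evidence is very favourable, the firm wants to stop, and the investor wants to finance it whether it stops or not.

Escudé and Sinander (2023), henceforth ES, model such situations as *slow persuasion*. They rule out deals by restricting attention to Markov perfect equilibria. In these equilibria the sender earns at most the concave envelope of Kamenica and Gentzkow (2011), and provides no more information than in that static benchmark (their Propositions 1 and 3). At low speeds she stops short of full information whenever her induced payoff jumps, even if the players differ only in their priors (their Propositions 4 and 5). ES remark that other equilibria may exist and may behave differently.

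Can their conclusions be extended to all equilibria? If not, by how much can the sender's value be improved? To give subgame perfection its usual meaning, I let the players move at short intervals, with the sender choosing each time whether to run the experiment or pause it.

Theorem 1 answers the first question in the negative. It assumes that the decision-maker values information, and that never pausing against a myopic decision-maker pays the sender more than her minmax. It allows any finite action set, any speed and any discount rates. As periods shrink, almost full information becomes an equilibrium outcome. Moreover, anything that a committed sender could arrange is approximately matched or bettered, for both players, by an equilibrium. The minmax condition always holds when the conflict is purely belief-based. If it is reversed at the prior, the second conclusion fails (Proposition 1).

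Theorem 2 answers the second question for a class of two-action games with equal discount rates, which includes the running example of ES. The sender's best payoff has a closed form, and exceeds her Markov value by a factor of at most
$$
\Gamma(\xi)=\frac{\xi-1}{2\xi-1}\left(\frac{\xi}{\xi-1}\right)^{\xi}<\frac e2 ,
$$
where $\xi>1$ measures slowness and the safe action's payoff is zero. If the prior favours the safe action and the speed is low, then the factor is exactly $\Gamma(\xi)$, which tends to $e/2$ as the speed vanishes. In that same region, approaching the sender's best payoff *requires* approaching full information, whereas the Markov equilibrium stops as soon as the decision-maker is convinced.

The guarantee is special to two actions. With three, the sender can beat the concave envelope, and her gain over the Markov value has no uniform bound (Proposition 2).

The construction behind Theorem 1 uses the run-or-pause choice. I have not extended it to discrete-time games with intermediate intensities. The main findings are not artefacts of that choice, however. The upper bound in Theorem 2 holds in the original continuous-time model. Proposition 3 constructs equilibria of that model, with public randomisation, that deliver exactly full information and approach the factor $e/2$.

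### 1.1 Related literature

The idea that future information can reward present actions is familiar from Ely and Szydlowski (2020) and Ball (2023). The closest paper is Zhao, Mezzetti, Renou and Tomala (2024), in which a committed principal with no speed limit discloses a fixed binary state to an agent who acts repeatedly. My commitment benchmark uses their participation constraint. Their working paper notes that commitment can be partly dispensed with if the agent shuns the principal's preferred action forever after a deviation. That threat is not credible at beliefs where the agent himself strictly prefers the action. I construct credible threats, and solve the two-action commitment problem under a speed limit.

Hörner, Klein and Rady (2022) show that free-riding in Brownian bandit games is a consequence of the Markov restriction. I borrow their discretisation. They also use two-state punishments with random return, and exploit the large short-run movements of a Brownian belief. Their players are symmetric and all experiment. Here only one player controls information, and she must be induced to keep producing it at beliefs where it is almost worthless to the other.

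Che, Kim and Mierendorff (2023) obtain a folk theorem in Markov equilibria, as flow costs vanish, for a receiver who acts once. Pęski and Wiseman (2015) prove a folk theorem as periods shrink at a fixed discount rate, for games whose state changes infrequently. Neither covers the present game. The punishment in which both players minmax each other for a while is due to Fudenberg and Maskin (1986). The new ingredient is the way its length varies with the belief.

### 1.2 Roadmap

The model is in §2 and the general result in §3. I treat two actions in §4 and three in §5. Longer proofs are in the appendices, and the supplemental appendix returns to continuous time.

## 2 Model

### 2.1 State, payoffs and information

The primitives are those of ES, with expected utility. The state is $\theta\in\{0,1\}$, and the common prior that $\theta=1$ is $p_0\in(0,1)$. The decision-maker (he) chooses actions from a finite set $\mathcal A$. The flow payoffs $f_S(a,p)$ of the sender (she) and $f_D(a,p)$ of the decision-maker are affine in the belief $p$, and bounded in absolute value by $\bar f$. The players discount at rates $r,r_D>0$, and payoffs are expressed as discounted averages.

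The only source of information is a public Brownian signal whose intensity $\lambda_t\in[0,\bar\lambda]$ the sender controls, so that
$$
dp_t=\sqrt{\lambda_t}\,\frac{p_t(1-p_t)}{\sigma}\,dB_t .
$$
Call $\bar\lambda$ the *speed*, and write $p_\infty=\lim_t p_t$. Let $Y$ be the belief process when $\lambda\equiv\bar\lambda$. Its generator is
$$
\mathcal Gw=\frac{\bar\lambda}{2\sigma^2}\,p^2(1-p)^2w''.
$$
The process $Y$ stays in $(0,1)$ and converges to $\theta$, and the log-odds of $Y_t$ are a mixture of two Gaussians. Every feasible belief process is $Y$ run on the slower clock $\int_0^t(\lambda_s/\bar\lambda)\,ds$.

As in ES, let
$$
\xi=\tfrac12+\sqrt{\tfrac14+2r\sigma^2/\bar\lambda},\qquad H_1(p)=p^\xi(1-p)^{1-\xi},\qquad H_2(p)=H_1(1-p).
$$
The functions $H_1,H_2$ are convex and solve $\mathcal GH=rH$. The expected discount factor until $Y$ moves from $p$ to $y$ is $H_1(p)/H_1(y)$ if $p\le y$, and $H_2(p)/H_2(y)$ if $p\ge y$.

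The players' minmax payoffs are
$$
U(p)=\max_a f_D(a,p)\qquad\text{and}\qquad m(p)=\min_a f_S(a,p).
$$
He secures $U(p)$ by never changing his action, and she secures $m(p)$ by never producing information. Let $A(p)$ attain the maximum, with ties broken in her favour, and let $\beta(p)$ attain the minimum. Remaining ties are broken in a fixed order. Put $u(p)=f_S(A(p),p)$.

Throughout, I assume that *the decision-maker values information*, meaning that $U$ is not affine.

### 2.2 Strategies and equilibrium

In the *$\Delta$-game*, actions are revised every $\Delta$ units of time. Each period begins with a public uniform draw. Then, simultaneously, the sender chooses to *run* ($\lambda=\bar\lambda$) or *pause* ($\lambda=0$), and the decision-maker chooses $a\in\mathcal A$. Choices and signals are public. An *equilibrium* is a subgame-perfect equilibrium of this stochastic game, in Borel behaviour strategies.

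Write $\delta=e^{-r\Delta}$, $\delta_D=e^{-r_D\Delta}$ and $Qw(p)=\mathbf E_p\,w(Y_\Delta)$. The subscript $k$ counts periods.

### 2.3 Markov and commitment benchmarks

The *Markov value* of ES is
$$
v(p_0)=\sup_\lambda\ \mathbf E\int_0^\infty re^{-rt}u(p_t)\,dt .
$$

A *plan* specifies both players' choices as Borel functions of the signals and public draws observed so far. I write $V$ and $W$ for the sender's and the decision-maker's payoffs, with time subscripts for continuation payoffs.

**Definition 1.** A plan of the $\Delta$-game is *acceptable* iff $W_k\ge U(p_k)$ a.s. at the start of every period, before the draw. A continuous-time plan is acceptable iff the same holds at every stopping time.

Whenever the decision-maker best-replies in the $\Delta$-game, the outcome is that of an acceptable plan. This is because he can secure $U(p_k)$ at any date, and private mixing can be reproduced by public draws. Acceptable plans therefore include all equilibrium outcomes, and everything that a sender with full commitment power could induce.

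### 2.4 The cost of delay

**Lemma 1.** Let $\varphi$ be continuous, convex, piecewise affine and not affine. For $\rho>0$, let $\Phi(p)=\mathbf E_p\int_0^\infty\rho e^{-\rho t}\varphi(Y_t)\,dt$. Then $\Phi>\varphi$ on $(0,1)$, and for every intensity process,
$$
\Phi(p_0)-\mathbf E\int_0^\infty\rho e^{-\rho t}\varphi(p_t)\,dt
=\mathbf E\int_0^\infty\rho e^{-\rho t}\Big(1-\frac{\lambda_t}{\bar\lambda}\Big)(\Phi-\varphi)(p_t)\,dt .
$$
If this quantity vanishes along a sequence of intensity processes, then $p_t\to Y_t$ in law for each $t$, and $\mathbf E[p_\infty(1-p_\infty)]\to0$.

*Proof.* Since $Y_t$ has full support, Jensen's inequality gives $\Phi>\varphi$. The function $\Phi$ is bounded and $C^2$ on $(0,1)$, with $\mathcal G\Phi=\rho(\Phi-\varphi)$. The identity follows from Itô's formula.

Up to time $t$, the belief stays in a compact subset of $(0,1)$ with probability close to one, uniformly over intensity processes. On that set $\Phi-\varphi$ is bounded away from zero. So if the right-hand side vanishes, then $\int_0^t(\bar\lambda-\lambda_s)\,ds\to0$ in probability, and $p_t\to Y_t$ in law. Finally,
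$$
\mathbf E[p_\infty(1-p_\infty)]\le\mathbf E[p_t(1-p_t)]\to\mathbf E[Y_t(1-Y_t)],
$$
and the last term is arbitrarily small for large $t$. ∎

## 3 Self-enforcing information provision

### 3.1 The minmax condition

If the sender never slows down and the decision-maker plays $A$, their payoffs are
$$
V^F(p)=\mathbf E_p\int_0^\infty re^{-rt}u(Y_t)\,dt,\qquad W^F(p)=\mathbf E_p\int_0^\infty r_De^{-r_Dt}U(Y_t)\,dt .
$$
By Lemma 1, $W^F>U$ on $(0,1)$. The corresponding condition for the sender is
$$
V^F>m\quad\text{on }(0,1).\tag{$*$}
$$
This does not say that she likes information. She need only prefer it to facing her worst action forever.

**Observation 1.** Condition $(*)$ holds in each of the following cases.

(a) For some action $a$, we have $u\ge f_S(a,\cdot)$ everywhere, with strict inequality on some interval.

(b) There are $c_0,c_1>0$ such that $f_D(a,\theta)=c_\theta f_S(a,\theta)$ for all $a\in\mathcal A$ and $\theta\in\{0,1\}$.

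Case (a) covers every sender with state-independent preferences, unless $A$ gives her her worst payoff at almost every belief. Case (b) is the belief-based conflict of ES, §6. Indeed, a decision-maker with her preferences and a different prior ranks outcomes like one who has her prior and weights state $\theta$ by the ratio $c_\theta$ of the two priors.

*Proof.* In case (a), $V^F>f_S(a,\cdot)\ge m$ because $Y$ is a martingale with full support.

In case (b), fix $p\in(0,1)$ and $t>0$. Let $x$ be the affine function with $x(\theta)=\mathbf E_p[f_S(A(Y_t),\theta)\mid\theta]$, so that $x(p)=\mathbf E_p\,u(Y_t)$. Put $p_D=c_1p/(c_1p+c_0(1-p))$. The inequality $\mathbf E_p\,U(Y_t)>U(p)$ says that $x(p_D)>f_S(a,p_D)$ for every $a$.

If $p\le p_D$, take $a=\beta(0)$. Then $x(0)\ge f_S(a,0)$, so $x(p)>f_S(a,p)\ge m(p)$. If $p>p_D$, take $a=\beta(1)$ instead. Now integrate over $t$. ∎

### 3.2 Equilibrium and commitment

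**Theorem 1.** Assume $(*)$. Fix the speed, the prior and $\varepsilon\in(0,1/2)$. For all sufficiently small $\Delta$:

(a) There is an equilibrium on whose path the decision-maker is myopic and the sender runs at least until the belief leaves $[\varepsilon,1-\varepsilon]$.

(b) For every acceptable plan of the $\Delta$-game, there is an equilibrium that pays each player at least what the plan does, less $\varepsilon$.

In part (a), $\mathbf E[p_\infty(1-p_\infty)]\le\varepsilon$ however low the speed. So the limits on information in Propositions 3–5 of ES do not extend beyond Markov equilibria.

The obstacle to the proof is that cooperation must end somewhere. Near certainty, the decision-maker's whole stake in future information can be less than the cost of one period of punishment. The sender is then free to stop. This lowers his stake at nearby beliefs, and threatens to unravel the deal.

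The next lemma shows that it need not unravel. At the edge of the cooperative region, one more run is worth order $\sqrt\Delta$ to him, whereas a period of punishment costs order $\Delta$.

Let $V^F_\Delta$ and $W^F_\Delta$ be the payoffs from running forever against $A$ in the $\Delta$-game. I use two facts about them.

- They converge to $V^F$ and $W^F$ locally uniformly on $(0,1)$. Indeed, they are Riemann sums of bounded functions that are continuous in $(t,p)\in(0,\infty)\times(0,1)$. The same holds for any piecewise constant action rule.
- $W^F_\Delta$ is convex, being the value of a Bayesian decision problem. It satisfies $W^F_\Delta=(1-\delta_D)U+\delta_DQW^F_\Delta\ge U$, so pausing cannot improve on it. Hence no plan gives the decision-maker more.

**Lemma 2.** Assume $(*)$. Let $J\subset(0,1)$ be a compact interval, and let $\varepsilon'>0$. There is a $c>0$ such that for all small $\Delta$ there are equilibria $N$ and $P$, defined measurably for every initial belief, with the following properties.

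(i) On the path of $N$, the decision-maker is myopic and the sender runs at least until the belief leaves $J$.

(ii) $W^N\ge W^F_\Delta-\varepsilon'$ on $(0,1)$.

(iii) $\min\{V^N,QV^N\}\ge\max\{V^P,QV^P\}+c$ on $J$.

The proof is in appendix A.

*Proof of Theorem 1.* Part (a) is Lemma 2(i). For part (b), I first adjust the plan so that both players have something to lose, and then enforce it.

*Step 1: constants.* Choose a compact interval $J\subset(0,1)$, with $p_0$ in its interior, such that the exit time $\tau_J$ satisfies $\mathbf Ee^{-r\tau_J}\le\varepsilon/(4\bar f)$ under every plan and every $\Delta$. This is possible because no belief process exits sooner than $Y$ does.

Choose $\nu>0$ with $\nu/(\nu+r)\le\varepsilon/(4\bar f)$. Choose $\gamma>0$ such that $W^F_\Delta-U\ge2\gamma$ on $J$ for small $\Delta$, and $t_0>0$ with $2\bar f(1-e^{-2r_Dt_0})\le\gamma$. Apply Lemma 2 to $J$ and
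$$
\varepsilon'=\min\{\varepsilon,\ \gamma(1-e^{-\nu t_0})/2\},
$$
and take $\Delta\le t_0$. None of these choices depends on the plan.

*Step 2: adjusting the plan.* Fix an acceptable plan, with continuation payoffs $V_k,W_k$. Follow it until the first of three events, and then switch to $N$:

1. a history is reached at which $p_k\notin J$ or $W_k<U(p_k)$, the latter having probability zero;
2. an independent interruption occurs, with probability $1-e^{-\nu\Delta}$ at the end of each period;
3. a stopping rule calls for the switch.

Choose the stopping rule to maximise the sender's payoff from every history. An optimal Borel rule exists because the Bellman operator of this stopping problem is a contraction on bounded Borel functions. Let $V'_k,W'_k$ be the resulting continuation payoffs.

Stopping at once is feasible, so up to and including the switch,
$$
V'_k\ge V^N(p_k).\tag{1}
$$
Never stopping voluntarily is also feasible, so $V'_0\ge V_0-\varepsilon$ by the choice of $J$ and $\nu$.

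For the decision-maker, pretend that the switch pays him $W^F_\Delta$. By (ii), this overstates his payoff by at most $\varepsilon'$. No plan pays more than $W^F_\Delta$, so he then receives at least $W_k$ conditional on any interruption date. In particular, $W'_0\ge W_0-\varepsilon$.

At any date before the switch, an interruption occurs within $2t_0$ with probability at least $1-e^{-\nu t_0}$. Conditional on this, convexity of $W^F_\Delta$ and optional sampling give him at least $W^F_\Delta(p_k)-\gamma\ge U(p_k)+\gamma$. Otherwise he gets at least $W_k\ge U(p_k)$. Subtracting the overstatement,
$$
W'_k\ge U(p_k)+\varepsilon'.\tag{2}
$$
By (ii), this also holds at the switch if $p_k\in J$.

*Step 3: enforcement.* Fix an integer $n>6\bar f/\varepsilon'$. Before the switch, the players follow the adjusted plan, and deviations are treated as follows.

- A deviation by the sender triggers $P$.
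- If only the decision-maker deviates and the new belief is in $J$, then $n$ periods are inserted in which she pauses and he plays $A$. Play then resumes as if he had complied. If the new belief is outside $J$, his deviation is ignored.
- In the inserted periods, her deviations trigger $P$ and his are ignored.

By the one-shot deviation principle, it suffices to check single deviations at these histories. At all of them, the belief $p$ lies in $J$.

The sender's choice does not affect her current payoff. By (1), complying yields an expected continuation payoff of at least $\min\{V^N,QV^N\}(p)-2\bar frn\Delta$. Deviating yields at most $\max\{V^P,QV^P\}(p)$. By (iii), she complies for small $\Delta$.

The decision-maker cannot gain in an inserted period. In any other period, he gains at most $2\bar f(1-\delta_D)$ by deviating. For small $\Delta$, the new belief lies in $J$ with probability at least $1/3$. By (2), he therefore loses at least $\delta_D(1-\delta_D^n)\varepsilon'/3$. This exceeds his gain for small $\Delta$, by the choice of $n$. ∎

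### 3.3 The condition is nearly necessary

**Proposition 1.** If $V^F(p_0)<m(p_0)$, then the conclusion of Theorem 1(b) fails at $p_0$ for some $\varepsilon>0$.

*Proof.* Running forever against $A$ is acceptable. If the conclusion held for every $\varepsilon$, there would be equilibria in which the decision-maker's payoff tends to $W^F(p_0)$. Apply Lemma 1 with $\varphi=U$ and $\rho=r_D$. It follows that $p_t\to Y_t$ in law, and that his expected discounted regret $U(p_t)-f_D(a_t,p_t)$ vanishes.

Let $Z$ be the finite set of beliefs at which two distinct functions $f_D(a,\cdot)$ agree. Outside any neighbourhood of $Z$, every non-myopic action has regret bounded away from zero. Every myopic action pays the sender at most $u$. Since $Y_t$ has no atoms for $t>0$, the limit superior of her payoff is at most $V^F(p_0)$. But she can secure $m(p_0)$, a contradiction. ∎

## 4 The sender's value with two actions

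In this section, $\mathcal A=\{0,1\}$ and $r_D=r$. The safe action $0$ pays zero to both players. The risky action $1$ pays the decision-maker $d(p)=p-p^*$, where $p^*\in(0,1)$. It pays the sender an affine $s(p)$, where
$$
s(p^*)>0\qquad\text{and}\qquad s(1)\ge0 .
$$
The case $s\equiv1$ is the prosecutor of Kamenica and Gentzkow (2011). Condition $(*)$ holds by Observation 1(a).

For affine $\varphi$ and $y\in(0,1)$, define
$$
R_y\varphi(p)=\mathbf E_p\int_0^\infty re^{-rt}\varphi(Y_t)\mathbf 1_{\{Y_t\ge y\}}\,dt .
$$
This is the bounded $C^1$ solution of $w-\mathcal Gw/r=\varphi\mathbf 1_{[y,1)}$. So $R_y\varphi$ is a multiple of $H_1$ on $(0,y]$, and $R_y\varphi-\varphi$ is a multiple of $H_2$ on $[y,1)$. Matching values and slopes at $y$ gives
$$
R_y\varphi(y)=\frac{(\xi-1)(1-y)\varphi(0)+\xi y\varphi(1)}{2\xi-1}.\tag{3}
$$

In particular, $R_yd$ vanishes on $(0,y]$ when $y$ equals
$$
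p_G=\frac{(\xi-1)p^*}{\xi-p^*}.
$$
This is the single-agent bandit cutoff of Bolton and Harris (1999). It is the cutoff that the decision-maker would use if information arrived only while he took the risky action.

Let $p_S=\min\{p\in[0,1]:s(p)\ge0\}$ be the sender's ideal cutoff, and put
$$
q=\max\{p_G,p_S\}<p^*,\qquad w=R_qs .
$$
Define a function $v^*$ as follows.

- If $w(q)\ge s(q)$, then $v^*=w$.
- Otherwise, $v^*$ is the continuous function that equals $w$ on $(0,q]$, is affine on $[q,p^*]$, and equals $s$ on $[p^*,1)$.

**Theorem 2.** In every two-action game as above:

(a) As $\Delta\to0$, the supremum of the sender's equilibrium payoffs converges to $v^*(p_0)$. No acceptable continuous-time plan pays her more than $v^*(p_0)$.

(b) $v^*\le\Gamma(\xi)\,v$ on $(0,1)$, with equality on $(0,p_G]$ if $p_S\le p_G$. The factor $\Gamma(\xi)$ increases strictly from $1$ to $e/2$ as the speed falls from $\infty$ to $0$.

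(c) Let $p_0\le q$. Along any sequence of equilibria with $\Delta\to0$ in which the sender's payoff tends to $v^*(p_0)$, we have $\mathbf E[p_\infty(1-p_\infty)]\to0$.

The proof is in appendix B.

As $\bar\lambda\to0$, we have $p_G\to p^*$. So for every such game and every prior $p_0<p^*$, the equality in (b) and the conclusion of (c) hold at all sufficiently low speeds. The Markov value is thus always more than $2/e\approx73.6\%$ of the sender's best payoff, and every game in the class shows that this fraction cannot be raised.

At these speeds, the Markov equilibrium induces the long-run beliefs $\{0,p^*\}$. The sender does better by testing on. This gives the decision-maker an option value, which she collects by having him act as soon as the belief reaches $p_G$.

**Two-action example.** The running example of ES has $s(p)=3p-1$ and $p^*=2/3$. Let $p_0=1/2$ and $\bar\lambda=r\sigma^2$, so that $\xi=2$ and $p_G=1/2$. The Markov equilibrium stops at $2/3$ and pays the sender $3/8$. Her best equilibria approach full information and pay her $1/2$ in the limit. ES show that this game also describes players with identical preferences and priors $1/2$ and $1/5$. So their Proposition 5 does not survive even if one selects the sender's best equilibria.

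## 5 Three actions

The three-action example of ES has $\mathcal A=\{0,1,3\}$ and
$$
f_D(0,p)=0,\qquad f_D(1,p)=2p-1,\qquad f_D(3,p)=\tfrac{14}3p-3 ,
$$
so the decision-maker switches at $1/2$ and $3/4$. Let the three actions pay the sender $0$, $1$ and $L\ge3$; ES take $L=3$. Let $r_D=r$ and $p_0=1/2$. Write $\hat v$ for the limit inferior, as $\Delta\to0$, of the supremum of her equilibrium payoffs.

**Proposition 2.** If $L=3$, then $\hat v>(\operatorname{cav}u)(1/2)$ at all sufficiently high speeds. If $L=3^\xi$, then $\hat v/v(1/2)\ge3^\xi/(8\xi-1)$, which is unbounded in $\xi$.

*Proof.* Condition $(*)$ holds by Observation 1(a). Consider the plan that starts by pausing with action $3$ for as long as is acceptable, and then runs forever against $A$. We have $f_D(3,1/2)=-2/3$ and $U(1/2)=0$. So as $\Delta\to0$, the discounted weight of the first phase tends to
$$
\omega=\frac{W^F(1/2)}{W^F(1/2)+2/3}.
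$$
By Theorem 1(b), $\hat v\ge\omega L+(1-\omega)V^F(1/2)$.

Let $L=3$ and $\bar\lambda\to\infty$. Then $W^F(1/2)\to5/6$ and $V^F(1/2)\to3/2$. The lower bound tends to $7/3$, whereas $(\operatorname{cav}u)(1/2)=2$.

Now let $L=3^\xi$. Applying (3) to $2p-1$ gives $W^F(1/2)\ge1/(4\xi-2)$. Hence $\omega\ge3/(8\xi-1)$, and $\hat v\ge3^{\xi+1}/(8\xi-1)$. In the Markov equilibrium, the sender's flow payoff is at most $1$ until the belief reaches $3/4$. Therefore $v(1/2)\le1+L\,H_1(1/2)/H_1(3/4)=3$. ∎

## Appendices

### A Proof of Lemma 2

Below, $c$ and $C$ denote positive constants that do not depend on $\Delta$ and may change from line to line.

*The strategies.* A discounted Markov decision problem with a Borel state space, finitely many actions and bounded Borel rewards has an optimal stationary Borel policy (Blackwell, 1965). So the sender has a Markov best reply to $A$. The two form an equilibrium $M$ of the $\Delta$-game, with $V^M\ge V^F_\Delta$ and $W^M\ge U$.

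If $u=m$ a.e., then concavity of $m$ would give $V^F\le m$. So by $(*)$ there is a compact interval $J_0\subset(0,1)$, of positive length, on which $u-m$ is bounded away from zero. Shrink $\varepsilon'$ so that $W^F-U\ge3\varepsilon'$ on $J_0$.

Choose $I=[b,1-b]\subset(0,1)$, containing $J\cup J_0$ in its interior, such that
$$
(1-p)U(0)+pU(1)-U(p)\le\varepsilon'\quad\text{off } I .
$$
As soon as the belief is outside $I$, the players use $M$ forever. Until then, they are in one of two modes.

- In mode $N$, she runs and he plays $A(p)$. If she pauses, the mode becomes $P$. His action is ignored.
- In mode $P$, she pauses and he plays $\beta(p)$. If both comply, the mode becomes $N$ with a probability $\pi(p)$ chosen below. Otherwise it remains $P$.

The profiles $N$ and $P$ start in the corresponding modes. Property (i) is immediate.

Off $I$, we have $W^N\ge U\ge W^F_\Delta-\varepsilon'$ and $V^N\ge V^F_\Delta$. Until the belief exits $I$, the path of $N$ coincides with running forever against $A$. So (ii) and $V^N\ge V^F_\Delta$ hold everywhere. By $(*)$, it follows that $V^N-m\ge c$ on $I$ for small $\Delta$.

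Let $S=W^N-U$ be the decision-maker's surplus. It is non-negative because he is myopic on the path. Using (ii) and $QU\ge U$, for small $\Delta$,
$$
S\ge\varepsilon'\ \text{ on }J_0,\qquad S=\delta_D(QW^N-U)\ge\delta_DQS\ \text{ on }I.\tag{4}
$$

*A barrier.* Take $h\in C^2[0,1]$ that is positive on $J_0$, equals $e^{K(p-b)}-1$ to the left of $J_0$, and equals $e^{K(1-b-p)}-1$ to its right. Then $h\le0$ off $I$, and $h(p)\ge c\operatorname{dist}(p,\partial I)$ on $I$. Fix $K$ so large that $\mathcal Gh\ge\max\{r,r_D\}h+1$ on $I\setminus J_0$.

By Dynkin's formula, $Qh=h+\Delta\mathcal Gh+o(\Delta)$ uniformly. Put $\delta'=\min\{\delta,\delta_D\}$. For small $\Delta$, it follows that
$$
h\le\delta'Qh+C\Delta\mathbf 1_{J_0}\quad\text{on }I .
$$
From any $p\in I$, with probability at least $c$, one run moves the belief in the direction of $1/2$ by between $\sqrt\Delta$ and $2\sqrt\Delta$. (At $p=1/2$, either direction will do.) So $Q(h^+)\ge c\sqrt\Delta$ on $I$.

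Define $g=\max\{h,\Delta^{2/3}\}$ on $I$, and $g=0$ off $I$. Since $g\ge h^+$ everywhere, the last two estimates give, for small $\Delta$,
$$
g\le\delta'Qg+C\Delta\mathbf 1_{J_0}\quad\text{on }I.\tag{5}
$$

Let $z=c_1g-S$, where $c_1=\varepsilon'/\max\{1,\max h\}$. By (4) and (5), we have $z\le0$ on $J_0$ and off $I$, and $z\le\delta_DQz$ on $I\setminus J_0$. Thus $\sup z^+\le\delta_D\sup z^+$. Since $z$ is bounded, this gives
$$
S\ge c_1g .\tag{6}
$$

*The length of punishment.* For a small $\eta>0$ that does not depend on $\Delta$, put $T=\eta g/(V^N-m)$ on $I$. Then $T<1$. For small $\Delta$ we also have $T\ge1-\delta$, because $g\ge\Delta^{2/3}$. So there is a unique $\pi(p)\in(0,1]$ such that
$$
T=\frac{1-\delta}{1-\delta+\delta\pi}.
$$
Define $T_D$ by the same formula with $\delta_D$ in place of $\delta$. Then $T_D\le CT$, because $(1-\delta_D)/(1-\delta)$ and $\delta_D/\delta$ have positive finite limits. On $I$,
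$$
V^P=Tm+(1-T)V^N=V^N-\eta g,
$$
$$
W^P=T_Df_D(\beta(p),p)+(1-T_D)W^N\ge W^N-C\eta g .
$$
The equality $V^P=V^N-\eta g$ also holds off $I$. By (5) and (6), we may fix $\eta$ so small that on $I$,
$$
W^P\ge U\qquad\text{and}\qquad\eta(g-\delta Qg)\le(1-\delta)(u-m).\tag{7}
$$

*Incentives.* There are four one-shot deviations to check at $p\in I$.

1. In mode $N$, the decision-maker is myopic and does not affect future play, so he cannot gain.
2. In mode $N$, pausing pays the sender $(1-\delta)u+\delta V^N-\delta\eta g$. This is less than $V^N$ for small $\Delta$, since $g\ge\Delta^{2/3}$.
3. In mode $P$, deviating pays the decision-maker at most $(1-\delta_D)U+\delta_DW^P$. This is at most $W^P$ by (7).
4. In mode $P$, running pays the sender
$$
(1-\delta)m+\delta QV^P=V^N-(1-\delta)(u-m)-\eta\delta Qg .
$$
This is at most $V^N-\eta g=V^P$ by (7).

So $N$ and $P$ are equilibria.

Finally, $V^N=(1-\delta)u+\delta QV^N$ on $I$, so $|V^N-QV^N|\le C\Delta$ there. Both $g\ge h$ and $Qg\ge h-C\Delta$ are bounded away from zero on $J$. Since $V^P=V^N-\eta g$, property (iii) follows. ∎

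### B Proof of Theorem 2

Note that $s\ge0$ on $[q,1]$ and that $w(q)>0$. Let $\kappa=s(q)/(p^*-q)\ge0$. The affine function $s+\kappa d$ vanishes at $q$ and is positive at $p^*$, so it is increasing.

Either $\kappa=0$ or $q=p_G$. In both cases $\kappa R_qd=0$ on $(0,q]$. Apply Lemma 1 with $\varphi=(s+\kappa d)^+$ and $\rho=r$. It shows that every plan starting from $p\le q$ satisfies
$$
V+\kappa W\le\mathbf E\int_0^\infty re^{-rt}(s+\kappa d)^+(p_t)\,dt\le R_q(s+\kappa d)(p)=w(p).\tag{8}
$$

If $w(q)<s(q)$, then $s(q)>0$, so $q=p_G$. In this case, put
$$
\kappa_0=\frac{s(q)-w(q)}{p^*-q}\in(0,\kappa),\qquad\psi=s+\kappa_0d .
$$
Then $\psi(q)=w(q)$ and $\psi(p^*)=s(p^*)$, so $v^*=\psi$ on $[q,p^*]$. On $[q,1)$, the function $R_q\psi-\psi$ is a multiple of $H_2$ that vanishes at $q$. Hence
$$
w+\kappa_0R_qd=\psi\quad\text{on }[q,1).\tag{9}
$$

*The upper bound in (a), and part (c).* Consider a continuous-time plan with $W_\tau\ge-\varepsilon$ at every stopping time $\tau$. Since $U\ge0$, acceptable continuous-time plans qualify with $\varepsilon=0$. Acceptable plans of the $\Delta$-game qualify with $\varepsilon=2\bar fr\Delta$, because the next period begins within $\Delta$.

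If $p_0\le q$, then (8) gives $V\le w(p_0)+\kappa\varepsilon$. If moreover $V\to w(p_0)$ as $\varepsilon\to0$, then the gap in the second inequality of (8) vanishes. Lemma 1 then yields part (c).

If $p_0>q$, let $\tau$ be the first time that the belief hits $q$, and take any $\kappa'\in[0,\kappa]$. By (8), $V_\tau+\kappa'W_\tau\le w(q)+\kappa\varepsilon$ on $\{\tau<\infty\}$. Before $\tau$ we have $s+\kappa'd\ge0$, so the flow of $V+\kappa'W$ is at most $s+\kappa'd$. Since the belief is a martingale,
$$
V+\kappa'W\le(s+\kappa'd)(p_0)+\big[w(q)-(s+\kappa'd)(q)\big]\,\mathbf Ee^{-r\tau}+\kappa\varepsilon .
$$

If $w(q)\ge s(q)$, take $\kappa'=0$. Since $\mathbf Ee^{-r\tau}\le H_2(p_0)/H_2(q)$, we obtain $V\le w(p_0)+\kappa\varepsilon$. Otherwise, $\kappa'=0$ gives $V\le s(p_0)+\kappa\varepsilon$, and $\kappa'=\kappa_0$ gives $V\le\psi(p_0)+2\kappa\varepsilon$. In every case, $V\le v^*(p_0)+2\kappa\varepsilon$.

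*The lower bound in (a).* By Theorem 1(b), it suffices to find acceptable plans whose payoffs approach $v^*(p_0)$.

The function $R_{p_G}d$ is $C^1$ and vanishes on $(0,p_G]$. Beyond $p_G$ it equals $d$ plus a positive multiple of $H_2$, and so is convex. It is therefore non-negative. For $y\in(q,p^*)$, raising the cutoff from $p_G$ to $y$ removes only negative flows. So does raising it from $0$ to $y$. Hence
$$
R_yd>\max\{0,d\}=U\quad\text{on }(0,1).\tag{10}
$$

Consider the *$y$-plan* of the $\Delta$-game, in which the sender always runs and the decision-maker takes the risky action iff $p\ge y$. His continuation payoff is at least $d$ everywhere. By (10) and locally uniform convergence, it is positive on $[y,p^*]$ for small $\Delta$. It is thus at least $U$ on $[y,1)$. Below $y$ he earns zero until the belief enters $[y,1)$, so his continuation payoff is at least $0=U$ there too.

The $y$-plan is therefore acceptable. Letting $\Delta\to0$ and then $y\downarrow q$, its payoffs tend to $(w,R_qd)(p_0)$. This settles every case in which $v^*(p_0)=w(p_0)$.

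It remains to treat $w(q)<s(q)$ with $p_0>q$. If $p_0\ge p^*$, then pausing forever with the risky action is acceptable, and pays the sender $s(p_0)$.

If $p_0\in(q,p^*)$, precede the $y$-plan by periods of pausing with the risky action. Use as many as leave the decision-maker's initial payoff non-negative. His continuation payoff rises during this phase, so the plan is acceptable. In the limit his payoff is zero, and the payoff pair is a convex combination of $(s,d)(p_0)$ and $(w,R_qd)(p_0)$. By (9), both pairs satisfy $V+\kappa_0W=\psi(p_0)$. So the sender's payoff tends to $\psi(p_0)$.

*Part (b).* If $p_S\le p_G$, let $v_0$ be the sender's payoff against $A$ from running exactly when $p<p^*$. If $p_S>p_G$, let $v_0=R_{p^*}s$ be her payoff from always running. In both cases $v_0\le v$. Moreover, $v_0$ is a multiple of $H_1$ on $(0,p^*]$, and $v_0-s$ is a multiple of $H_2$ on $[p^*,1)$. Let $x$ be the odds of $q$ divided by the odds of $p^*$.

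Suppose first that $p_S\le p_G$. Then $v_0\ge u$, with $\mathcal Gv_0=rv_0$ below $p^*$ and $v_0=s$ above it. The left slope of $v_0$ at $p^*$ is $s(p^*)/(p^*-p_G)$. This is at least the slope of $s$ because $s(p_G)\ge0$, so the kink is concave. By the Itô–Tanaka formula, $v_0$ bounds her payoff against $A$ from above, and so $v=v_0$.

In this case $x=(\xi-1)/\xi$, and (3) gives
$$
w(q)=\frac{\xi-1}{2\xi-1}\,\frac{1-q}{1-p^*}\,s(p^*),\qquad\text{while}\qquad v_0(q)=x^\xi\,\frac{1-q}{1-p^*}\,s(p^*).
$$
Thus $w(q)/v_0(q)=\Gamma(\xi)$. Both functions are multiples of $H_1$ on $(0,q]$, which proves the equality claim.

Suppose instead that $p_S>p_G$. Then $s(q)=0$ and $(\xi-1)/\xi<x<1$, and (3) gives
$$
\frac{v_0(q)}{w(q)}=x^{\xi-1}\big(\xi-(\xi-1)x\big).
$$
The right-hand side is increasing in $x\in(0,1)$, and equals $1/\Gamma(\xi)$ at $x=(\xi-1)/\xi$. So $w(q)\le\Gamma(\xi)v_0(q)$ in both cases.

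Next,
$$
(\log\Gamma)'(\xi)=\int_{\xi-1}^{\xi}\frac{dt}t-\frac1{\xi-1/2}>0
$$
by strict convexity of $1/t$. The limits of $\Gamma$ at $1$ and at $\infty$ are $1$ and $e/2$. In particular, $\Gamma>1$.

To extend the inequality from $q$ to all beliefs, let $\bar w=w(q)H_1/H_1(q)$. This function is convex and equals $w$ on $(0,q]$. For $p>q$, the flows that define $w$ are non-negative, so $w(q)\ge w(p)H_1(q)/H_1(p)$. Thus $w\le\bar w$.

When $w(q)<s(q)$, the function $R_qd$ has zero value and zero slope at $q$. So (9) shows that $\psi$ is tangent to $\bar w$ at $q$, whence $\psi\le\bar w$. In either case,
$$
v^*\le\bar w\le\Gamma(\xi)v_0\quad\text{on }(0,p^*].
$$

On $[p^*,1)$, the ratio $(v^*-\Gamma v_0)/H_2$ equals a constant minus $(\Gamma-1)s/H_2$. In terms of the odds $z=p/(1-p)$,
$$
s/H_2=\big(s(0)+s(1)z\big)z^{\xi-1}.
$$
This is increasing on $[p^*,1)$, since $s(p^*)>0$ and $s(1)\ge0$. The ratio is therefore decreasing, and it is non-positive at $p^*$. Hence $v^*\le\Gamma v_0\le\Gamma v$ on all of $(0,1)$. ∎

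## Supplemental appendix

### C Equilibria in continuous time

This appendix uses the original timing of ES and their full set $[0,\bar\lambda]$ of intensities. Fix an action rule $\alpha:(0,1)\to\mathcal A$ that is piecewise constant with finitely many pieces. Add a payoff-irrelevant public mode, driven by Poisson randomisation.

- In mode $N$, the prescription is $(\bar\lambda,\alpha(p))$. While either player departs from it, the mode jumps to $P$ at rate $\chi(p)$.
- In mode $P$, the prescription is $(0,\beta(p))$. While neither player departs from it, the mode jumps to $N$ at rate $\pi(p)$.

The rates must be continuous on $(0,1)$, but may be unbounded near its ends. Play is then well-defined against any predictable deviation. The prescriptions form a *two-mode equilibrium* iff they are mutual best replies from every belief and mode. This is Markov perfection with one extra bit of state.

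**Proposition 3.** Let $V$ and $W$ be the payoffs from $\lambda\equiv\bar\lambda$ and $\alpha$. If $V>m$ and $W>U$ on $(0,1)$, then this play is the outcome of a two-mode equilibrium.

Under $(*)$, the rule $\alpha=A$ qualifies, and yields exactly full information. In the games of §4, every cutoff $y\in(q,p^*)$ qualifies, by (10) and $R_ys>0\ge m$. So the sender can approach $w$, and the constant $e/2$ is sharp in continuous time too.

*Proof.* Let $u_\alpha(p)=f_S(\alpha(p),p)$. The functions $V$ and $W$ are $C^1$ and piecewise $C^2$. Away from the breakpoints of $\alpha$,
$$
\mathcal GV=r(V-u_\alpha),\qquad\mathcal GW=r_D\big(W-f_D(\alpha(p),p)\big).
$$
As in appendix A, $u_\alpha-m$ is bounded away from zero on some compact interval $J_0\subset(0,1)$ of positive length.

Near $0$, each of $V-m$ and $W-U$ is an affine function plus a multiple of $H_1$, with $\xi$ computed from the relevant discount rate. Near $1$, the same holds with $H_2$. Since both functions are positive, each is bounded below by a positive multiple of a power of $p(1-p)$.

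Take a positive $h\in C^2(0,1)$ that equals $p^j$ to the left of $J_0$ and $(1-p)^j$ to its right. For $j$ large, we have $h\le C(V-m)(W-U)$ everywhere, and $\mathcal Gh\ge rh$ off $J_0$.

Put $\ell=\eta h$, $T=\ell/(V-m)$ and $\pi=r(1-T)/T$, with $\eta>0$ small enough that $T<1$. The payoffs in mode $P$ are
$$
V^P=V-\ell\ge m,\qquad W^P=W-T_D\big(W-f_D(\beta(p),p)\big),
$$
where $T_D=r_D/(r_D+\pi)\le\max\{1,r_D/r\}\,T$. For $\eta$ small,
$$
W^P\ge U\qquad\text{and}\qquad\ell-\mathcal G\ell/r\le u_\alpha-m .
$$
Choose a continuous $\chi$ such that $\chi\ell\ge2\bar fr$ and $\chi T_D(W-U)\ge2\bar fr_D$.

Now add a player's accumulated payoff to his or her discounted prescribed continuation value. Under compliance, this sum has zero drift. Under a deviation, its drift is as follows, up to the discount factor.

1. For the sender in $N$, it is $r(1-\lambda/\bar\lambda)(u_\alpha-V)-\chi\ell\le0$.
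2. For the sender in $P$, it is $r(m-V^P)+(\lambda/\bar\lambda)\mathcal GV^P$. This expression is affine in $\lambda$ and non-positive at $0$. At $\bar\lambda$ it equals $r(m-u_\alpha+\ell)-\mathcal G\ell\le0$.
3. For the decision-maker in $N$, it is at most $2\bar fr_D-\chi(W-W^P)\le0$.
4. For the decision-maker in $P$, it is at most $r_D(U-W^P)\le0$.

Itô's formula applies because $V'$ and $W'$ are locally Lipschitz, and the belief spends no time at a breakpoint of $\alpha$ while $\lambda>0$. The sum is therefore a bounded supermartingale under any deviation, and a martingale under compliance. So no deviation is profitable. ∎

## References

Ball, I. (2023). Dynamic information provision: Rewarding the past and guiding the future. *Econometrica*, 91.

Blackwell, D. (1965). Discounted dynamic programming. *Annals of Mathematical Statistics*, 36.

Bolton, P., & Harris, C. (1999). Strategic experimentation. *Econometrica*, 67.

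Che, Y.-K., Kim, K., & Mierendorff, K. (2023). Keeping the listener engaged: A dynamic model of Bayesian persuasion. *Journal of Political Economy*, 131.

Ely, J. C., & Szydlowski, M. (2020). Moving the goalposts. *Journal of Political Economy*, 128.

Escudé, M., & Sinander, L. (2023). Slow persuasion. *Theoretical Economics*, 18, 129–162. arXiv:1903.09055.

Fudenberg, D., & Maskin, E. (1986). The folk theorem in repeated games with discounting or with incomplete information. *Econometrica*, 54.

Hörner, J., Klein, N., & Rady, S. (2022). Overcoming free-riding in bandit games. *Review of Economic Studies*, 89. arXiv:1910.08953.

Kamenica, E., & Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review*, 101.

Pęski, M., & Wiseman, T. (2015). A folk theorem for stochastic games with infrequent state changes. *Theoretical Economics*, 10, 131–173.

Zhao, W., Mezzetti, C., Renou, L., & Tomala, T. (2024). Contracting over persistent information. *Theoretical Economics*, 19. Working paper: arXiv:2007.05983.
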